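# Multiple Robustness across Sources: Minimax Rates and Low-rank Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

With one labeled source, a target mean can be estimated when any one of several working density ratio models is correct. We ask which misspecifications can be tolerated when the working models belong to different sources. The setting is covariate shift with a fixed number $g$ of sources, samples of size $n$, a bounded response and density ratios bounded above and below. A robustness guarantee is a family of subspaces of $\mathbb R^g$, one of which contains the vector of errors in the reciprocal density ratios.

For fixed finite lists of models and subspaces, we determine the minimax error up to constants. A majority of correctly modeled sources gives the root-$n$ rate, whereas half of them do not give uniform consistency. The guarantees of single-source and pooled calibration cannot be held together.

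On the other hand, every working model may be wrong. Suppose the working ratios have a bounded joint density and the model lists have logarithmic size $O(n^{1/6})$. Then errors in an unknown subspace of dimension $f\ge1$ permit root-$n$ inference if and only if $g\ge 2f+3$. For binary responses, we also derive a variance bound for multiply robust Wald inference, which is attained under a separation condition.

## 1. Introduction

A target population without observed responses can often be studied through several labeled source populations. Under covariate shift, this requires a model for the outcome regression (OR) or for the density ratios (DR) between the target and the sources. Each additional source supplies more data, but also another DR model that can be wrong.

Zhan, Kim and Qiu (2025) give two guarantees for this problem. Their high-dimensional debiased calibration (HDC) estimator uses one source and is valid if a DR model of that source is correct. Their multi-source (MHDC) estimator is more efficient. It is valid if the reciprocal density ratio of the *pooled* sources lies in the span of the working reciprocals. Both estimators are also valid under a correct OR model.

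The two DR guarantees are not nested. Can one estimator have both? More generally, what can be wrong with the sources' models when we do not know which error has occurred?

For a single source, one correct model suffices (Han and Wang, 2013; Li, Gu and Liu, 2020). Wang and Shah (2024) and Liu, Wang and Wang (2023) obtain root-$n$ inference when one nuisance function is sparse and the other is arbitrary. For several sources, Guo, Karimireddy and Jordan (2024) combine the DR models to gain efficiency. Han et al. (2021) and Han, Shen and Zubizarreta (2023) downweight biased sources by comparison with labeled target data, which are unavailable here. Majority rules are familiar for invalid instruments and dissimilar sites (Kang et al., 2016; Guo et al., 2023), where they serve to identify the parameter. In our problem all sources are transferable, and the parameter is identified whether or not any model is correct.

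In this work, we describe a type of misspecification by a subspace of $\mathbb R^g$, called a *pattern*. We make three contributions, under the boundedness conditions of Section 2.

First, we characterize the minimax error of every finite family of patterns, up to constants for fixed model lists. The relevant quantity is the distance from the vector of working ratios to the sum of two patterns. It follows that the HDC and MHDC guarantees are incompatible. In fact, adding any pattern not contained in the MHDC pattern destroys uniform consistency.

Second, we find a form of robustness that, to our knowledge, is new. Root-$n$ inference remains possible when the OR model, every source's DR model and the pooled DR model are all wrong. It suffices that the errors have rank $f\le(g-3)/2$, the working ratios have a bounded joint density, and the model lists are not too large. The rank threshold is sharp. For $g=2f+1$ and $g=2f+2$ we obtain the rates up to logarithmic factors.

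Third, we show for binary responses that Wald inference depends on the sum of *all* patterns. Majority and low-rank robustness therefore admit no Wald procedure, although they admit root-$n$ confidence intervals. The MHDC pattern is the largest one compatible with pooled efficiency.

Several of our tools are borrowed. The lower bounds use the random-sign device of Robins and Ritov (1997). The estimator uses the min–max aggregation of Juditsky and Nemirovski (2018), who extend work of Donoho (1994) and Cai and Low (2004) on convex sets and their unions. It also uses online multiaccuracy with online-to-batch conversion (Gupta et al., 2022; Haghtalab, Jordan and Zhao, 2023). The theory for convex unions does not apply directly: our laws are bilinear in the nuisance functions, and its logarithmic loss would preclude the root-$n$ result for low rank.

Section 2 gives the setting, Section 3 the estimator and Section 4 the theorems. Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

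## 2. Setting and Examples

We observe $n$ i.i.d. covariate vectors $X$ from the target distribution $\mathbb Q$. For each $u\in[g]=\{1,\dots,g\}$, we observe $n$ i.i.d. pairs $(X,Y)$ from a source $\mathbb F_u$. The samples are independent, $g$ is fixed, and the dimension of $X$ is unrestricted. Let
$$r_u=d\mathbb F_{u,X}/d\mathbb Q,\qquad r=(r_1,\dots,r_g)^\top .$$
In the notation of Zhan, Kim and Qiu (2025), $r_u=1/w_u$.

**Condition 1.** The conditional law of $Y\in[0,1]$ given $X$ is the same in all populations, and $c_0\le r_u\le c_0^{-1}$ for a known $c_0\in(0,1/4]$.

The parameter is $\beta=\mathbb E_{\mathbb Q}\,m(X)$, where $m(x)=\mathbb E(Y\mid X=x)$. Any bounded function of $(X,Y)$ can replace $Y$ after rescaling.

We write $|\cdot|$ for the Euclidean norm, $\|h\|^2=\mathbb E_{\mathbb Q}|h(X)|^2$, and $\Pi_E$ for the orthogonal projection onto $E$. Put $B=\sqrt g/c_0$ and assume $n\ge4B^2$. Constants $c,C$ depend only on $(g,c_0)$ unless stated otherwise.

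The analyst specifies three nonempty collections:

- a list $\mathcal R$ of working ratios $\rho$, with values in $[2c_0,(2c_0)^{-1}]^g$;
- a list $\mathcal M$ of working regressions, with values in $[0,1]$;
- a family $\mathcal E$ of linear subspaces of $\mathbb R^g$, the patterns.

Let $\mathcal P$ be the set of laws satisfying Condition 1 and at least one of
$$
\text{(DR)}\quad r(X)-\rho(X)\in E\ \text{ a.s. for some }\rho\in\mathcal R,\ E\in\mathcal E;
\qquad\quad
\text{(OR)}\quad m\in\mathcal M .
$$
Under (DR), the regression is arbitrary. Under (OR), the ratios are restricted only by Condition 1.

**Example 1 (some sources are correct).** The pattern $E_H=\{e:e_u=0\text{ for }u\in H\}$ says that the models of the sources in $H$ are correct. The HDC guarantee for source $u$ corresponds to $E_{\{u\}}$.

**Example 2 (the mixture is correct).** The pooled sources have ratio $g^{-1}\sum_ur_u$. The MHDC guarantee corresponds to $\mathbf 1^\perp=\{e:\sum_ue_u=0\}$, with the coordinates of $\rho$ taken from the span of the working models.

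**Example 3 (shared unmodeled subpopulations).** Suppose the sources also recruit from $f$ unknown subpopulations $G_1,\dots,G_f$, in unknown proportions $t_{uj}$. With $t_u=\sum_jt_{uj}$,
$$r_u=(1-t_u)\rho_u^0+\sum_{j=1}^ft_{uj}\frac{dG_j}{d\mathbb Q},$$
where $\rho_u^0$ follows the working model. For $\rho_u=(1-t_u)\rho_u^0+t_u$, the error $r-\rho$ lies in the column space of $(t_{uj})$. Typically no source is correctly modeled. The appropriate family is $\mathcal E_f$, the set of all $f$-dimensional subspaces.

Fix $\alpha\in(0,1/4]$ and $\mathbb Q$. The *minimax error* $\varepsilon_n$ is the infimum of all $t$ for which some estimator $\tilde\beta$ satisfies
$$P(|\tilde\beta-\beta|>t)\le\alpha\quad\text{for every }P\in\mathcal P\text{ with target }\mathbb Q .$$
It is the optimal half-length of a uniformly valid fixed-length confidence interval. Our lower bounds allow $\mathbb Q$ to be known. Our estimator uses only the sample from $\mathbb Q$, apart from the choice of one tuning parameter.

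## 3. Cross-source Calibration

In this section $\mathcal R,\mathcal M,\mathcal E$ are finite, and
$$D=\log(4|\mathcal R||\mathcal M||\mathcal E|/\alpha).$$
Infinite collections will be replaced by nets.

### 3.1 Weights for a pair of patterns

Give an observation from source $u$ the weight $\lambda_u(X)$. The weighted sources reproduce the target when $\lambda^\top r=1$. For $\ell,a\in\mathbb R^g$, define the imbalance
$$\iota(\ell;a,E,E')=|\ell^\top a-1|+|\Pi_E\ell|+|\Pi_{E'}\ell| .$$
Weights with zero imbalance at $a=\rho(x)$ are valid under both $E$ and $E'$. Such weights may be large or may not exist. We therefore take $L\ge1$ and consider
$$\kappa_L(a;E,E')=\min_{\ell\in\mathbb R^g}\big\{\iota(\ell;a,E,E')+|\ell|^2/L^2\big\}.\tag{3.1}$$

The default weight $\lambda_{\rho,E,E'}(x)$ is the minimizer at $a=\rho(x)$. More generally, we allow any weight functions $\lambda=\lambda_{\rho,E,E'}$ such that
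$$\mathbb E_{\mathbb Q}\,\iota(\lambda;\rho,E,E')\le b,\qquad\|\lambda\|\le\sigma,\qquad\sup_x|\lambda(x)|\le L,\tag{3.2}$$
where $\sigma,L\ge1$.

### 3.2 Debiased calibration and aggregation

Call $j=(\rho,E)$ a DR candidate. For another candidate $j'=(\rho',E')$, let $z_{jj'}(x)$ be the shortest vector in
$$\{\rho'(x)-\rho(x)+e+e':\ e\in E,\ e'\in E',\ |e|\le B,\ |e'|\le B\}.$$
Write $[t]$ for $t$ clipped to $[-1,1]$. We use two sets of calibration functions:
$$\mathcal V=\{\pm[\lambda^\top z_{jj'}]\}\cup\{m'-m''\},$$
$$\mathcal Z=\{z_{jj'}\}\cup\{c_0(m'-m'')\mathbf e_1\}\cup\{v\lambda/L^2:v\in\mathcal V\}.$$
Here $\lambda$ ranges over all weight functions, $m',m''$ range over $\mathcal M$, and $\mathbf e_1$ is the first unit vector. Both sets have logarithmic size at most $CD$.

Split each sample into folds of sizes $n_1,n_1,n-2n_1$, with $n_1=\lfloor n/3\rfloor$ by default. Let $\widehat{\mathbb Q}$ and $\widehat{\mathbb F}_u$ denote first-fold averages, and $\widetilde{\mathbb Q}$ and $\widetilde{\mathbb F}_u$ third-fold averages.

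**Step 1 (screening).** For a large constant $A=A(g,c_0)$, the candidate $(\rho,E)$ passes if
$$\max_{z\in\mathcal Z}\Big\{\sum_u\widehat{\mathbb F}_uz_u-\widehat{\mathbb Q}\big(z^\top\rho+B|\Pi_Ez|+|z|^2/8\big)\Big\}\le AD/n_1 .\tag{3.3}$$
A regression $m'\in\mathcal M$ passes if
$$\max_{z\in\mathcal Z}\Big\{\sum_u\widehat{\mathbb F}_u\{z_u(Y-m')\}-\widehat{\mathbb Q}|z|^2/8\Big\}\le AD/n_1 .\tag{3.4}$$
A pattern $E$ *survives* if some $(\rho,E)$ passes. Choose one such $\rho$ and call it $\hat\rho_E$. For surviving $E,E'$, put $\lambda^{EE'}=\lambda_{\hat\rho_E,E,E'}$. If nothing passes either screen, return $1/2$.

**Step 2 (replacing a rejected list).** The following routine takes numbers $\theta(v)$ for $v\in\mathcal V$, an interval $[\pi_-,\pi_+]$, and second-fold covariates $X_1,\dots,X_{n_1}$ from one population. Start from $W_0(v)=1$. At time $t$, set $\pi_t(x)=\pi_+$ if $\sum_vW_{t-1}(v)v(x)>0$, and $\pi_t(x)=\pi_-$ otherwise. Then update
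$$W_t(v)=W_{t-1}(v)\exp\big[\eta\{\theta(v)-v(X_t)\pi_t(X_t)-3v^2(X_t)/c_0\}\big],\tag{3.5}$$
where $\eta=\eta(c_0)$ is a small constant. The output is $\bar\pi=n_1^{-1}\sum_t\pi_t$.

If some regression passes, let $\hat m$ be one of them. Otherwise let $\hat m$ be the output on the target sample, with interval $[0,1]$ and
$$\theta(v)=\min_E\max_{E'}\sum_u\widehat{\mathbb F}_u(v\lambda_u^{EE'}Y).\tag{3.6}$$
Here and below, minima and maxima are over surviving patterns.

If no pattern survives, run the routine on source 1, with interval $[c_0,c_0^{-1}]$ and $\theta(v)=\widehat{\mathbb Q}v$. Use $\bar\pi\mathbf e_1$ as the only weight function in Step 3.

**Step 3 (aggregation).** Return
$$\hat\beta=\min_E\max_{E'}\hat\beta(E,E'),\qquad
\hat\beta(E,E')=\widetilde{\mathbb Q}\hat m+\sum_u\widetilde{\mathbb F}_u\{\lambda_u^{EE'}(Y-\hat m)\}.\tag{3.7}$$

The procedure need not identify the true pattern. For any array $t(E,E')$ and any surviving $E^\circ$,
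$$\min_Et(E,E^\circ)\le\min_E\max_{E'}t(E,E')\le\max_{E'}t(E^\circ,E').\tag{3.8}$$
It is therefore enough that the pairs containing one pattern be accurate.

## 4. Asymptotic Results

The next condition is used only for lower bounds. Its normalization is also imposed by Zhan, Kim and Qiu (2025).

**Condition 2.** The distribution $\mathbb Q$ is atomless, and $\mathbb E_{\mathbb Q}\rho=\mathbf 1$ for every $\rho\in\mathcal R$.

The last condition is used only for the upper bounds under low rank.

**Condition 3.** For every $\rho\in\mathcal R$, the vector $\rho(X)$ has a Lebesgue density on $\mathbb R^g$ bounded by $C_1$ when $X\sim\mathbb Q$.

Condition 3 requires the sources to differ from one another. For log-linear working ratios, it holds if the $g$ linear indices have a uniformly bounded joint density.

**Theorem 1.** *Let $\mathcal R,\mathcal M,\mathcal E$ be finite, and let the weights satisfy (3.2). Under every $P\in\mathcal P$, with probability at least $1-\alpha$,*
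$$|\hat\beta-\beta|\le C\Big\{b+\sigma\sqrt{\frac{\log(4|\mathcal E|/\alpha)}{n}}+\frac{L^2D}{n}\Big\}.$$
*The same holds if (DR) is weakened to $\operatorname{dist}(r-\rho,E)\le1/n$ a.s., or (OR) to $|m-m'|\le1/n$ a.s. for some $m'\in\mathcal M$.*

The number of working models enters only the second-order term. The final statement covers high-dimensional models through nets. Suppose the $p$ covariates are bounded. Then $s$-sparse single-index models with Lipschitz links and bounded $\ell_1$ norms have $1/n$-nets of logarithmic size $O\{s\log(np)\}$. So do bounded linear combinations of a fixed number of such models. No sparsity is required of the limits of misspecified fits.

To describe the optimal error, let
$$\kappa(L)=\sup_{\rho\in\mathcal R,\ E,E'\in\mathcal E}\mathbb E_{\mathbb Q}\,\kappa_L\{\rho(X);E,E'\},\qquad
\omega_n=\inf_{L\ge1}\{\kappa(L)+L^2/n\}.$$

**Theorem 2.** *Under Condition 2, $\varepsilon_n\ge c\,\omega_n$. If $\mathcal R,\mathcal M,\mathcal E$ are finite, then $\varepsilon_n\le C\sqrt D\,\omega_n$. If only $\mathcal R$ and $\mathcal M$ are finite, this upper bound holds with $D=\log(n|\mathcal R||\mathcal M|/\alpha)$.*

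For a triple $(\rho,E,E')$, define
$$d(x)=\operatorname{dist}\{\rho(x),E+E'\}.$$

**Corollary 1.** *Let $\mathbb Q$ and the finite collections $\mathcal R,\mathcal M,\mathcal E$ be fixed, and assume Condition 2. Up to constants not depending on $n$,*
$$\varepsilon_n\asymp\inf_{L\ge1}\Big[\max_{\rho,E,E'}\mathbb E_{\mathbb Q}\min\{1,(Ld)^{-2}\}+\frac{L^2}{n}\Big].$$
*In particular, $\varepsilon_n\to0$ if and only if $d>0$ a.s. for every triple. Moreover, $\varepsilon_n=O(n^{-1/2})$ if and only if $\mathbb E_{\mathbb Q}d^{-2}<\infty$ for every triple.*

Thus $d^2$ plays the role of a propensity score under limited overlap (compare Khan and Tamer, 2010). Uncertainty about the misspecification can cause irregular rates even though all true density ratios are bounded.

**Corollary 2.**

*(i) Let $\mathcal E=\{E_H:H\in\mathcal H\}$, where $H\cap H'\ne\emptyset$ for all $H,H'\in\mathcal H$. For finite lists, $\varepsilon_n\le C\{\sqrt{\log(1/\alpha)/n}+D/n\}$.*

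*(ii) Under Condition 2, $\liminf_n\varepsilon_n>0$ whenever $\mathcal E$ contains two fixed patterns with $E+E'=\mathbb R^g$. This applies to $E_H,E_{H'}$ with $H\cap H'=\emptyset$. It also applies to $\mathbf 1^\perp$ together with any $E\not\subset\mathbf 1^\perp$.*

By (i), an unknown majority of correct sources gives root-$n$ intervals for the sparse models above when $s\log(np)=O(\sqrt n)$. By (ii), an unknown half does not give uniform consistency.

Part (ii) also answers the opening question. For $g\ge2$, no estimator is uniformly consistent under both the HDC and the MHDC patterns. An estimator with the MHDC guarantee cannot even tolerate misspecification of one named source.

The obstruction is that a misspecified source can look like a correctly specified source with a different regression. A specification test may then detect disagreement between sources without revealing which one to trust.

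We next consider Example 3.

**Theorem 3.** *Let $\mathcal E=\mathcal E_f$ with $1\le f\le g$, and put $k=g-2f$. Let $\mathcal R,\mathcal M$ be finite, with $D_n=\log(n|\mathcal R||\mathcal M|)$. The following bounds on $\varepsilon_n$ hold, up to constants depending on $(g,c_0,C_1,\alpha)$.*

| Case | Lower bound (Condition 2) | Upper bound (Condition 3) |
|---|---|---|
| $k\le0$ | $1$ | $1$ |
| $k=1$ | $n^{-1/3}$ | $(D_n/n)^{1/3}$ |
| $k=2$ | $\sqrt{\log n/n}$ | $(\log n+\sqrt{D_n})/\sqrt n$ |
| $k\ge3$ | $n^{-1/2}$ | $n^{-1/2}+(D_n/n)^{k/(k+2)}$ |

*The upper bounds are attained without knowledge of $\mathbb Q$. Under both conditions and $D_n=O(n^{1/6})$, we have $\varepsilon_n=O(n^{-1/2})$ if and only if $g\ge2f+3$.*

For example, five heterogeneous sources tolerate one arbitrary unmodeled subpopulation at the root-$n$ rate, even if it enters all five and the OR model is wrong. Some heterogeneity is necessary. If $\rho(X)$ stays in a subspace of dimension $2f$, Corollary 1 applied to two patterns spanning that subspace rules out uniform consistency.

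Finally, we ask when inference can take the usual Wald form. Fix finite $\mathcal R,\mathcal M$ and any $\mathcal E$. Let $\mathcal P^\circ$ consist of the laws in $\mathcal P$, with any target, for which $\operatorname{Var}(Y\mid X)\ge c_0/4$.

Let $P_0$ be a law at which both models are correct, so that $r=\rho\in\mathcal R$ and $m=m_0\in\mathcal M$. Assume that under $P_0$ the response is binary, $2c_0\le m_0\le1-2c_0$, and $\mathbb Q$ is atomless. We call $(\tilde\beta,\tilde\sigma)$ a *Wald procedure with variance $\sigma_0^2\in(0,\infty)$ at $P_0$* if $\tilde\sigma\to\sigma_0$ in $P_0$-probability and
$$\sup_{P\in\mathcal P^\circ}\sup_t\big|P\{\sqrt n(\tilde\beta-\beta)/\tilde\sigma\le t\}-\Phi(t)\big|\to0 .$$
Let $E_+=\sum_{E\in\mathcal E}E$, and define
$$I(x)=\min_{e\in E_+}\sum_u\frac{\{\rho_u(x)-e_u\}^2}{\rho_u(x)},\qquad
V=\operatorname{Var}_{\mathbb Q}(m_0)+\mathbb E_{\mathbb Q}\frac{m_0(1-m_0)}{I}.$$

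**Theorem 4.** *In this setting, every Wald procedure satisfies $\sigma_0^2\ge V$. In particular, none exists if $V=\infty$. If $\operatorname{dist}\{\rho'(x),E_+\}$ is bounded away from zero over $x$ and $\rho'\in\mathcal R$, then a single Wald procedure attains $V$ at every such $P_0$.*

For the majority family with $g\ge3$ and for $\mathcal E_f$, we have $E_+=\mathbb R^g$ and hence $V=\infty$.

In general $I\le\sum_u\rho_u$. Equality means that $e=0$ solves the normal equations, that is, $E_+\subset\mathbf 1^\perp$. In that case $V$ is the MHDC variance of Zhan, Kim and Qiu (2025). Their pattern is therefore the largest one that can be protected against without loss of efficiency.

## 5. Discussion

Multiple robustness across sources is governed by two distances. The distance from the working ratios to pairwise sums of patterns determines the attainable error. The distance to the sum of all patterns determines the variance of Wald inference.

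Several limitations remain. For $g=2f+1$ and $g=2f+2$, the bounds differ by logarithmic factors even for fixed lists, and we do not claim optimal dependence on the list sizes. The estimator enumerates models and nets, so it is not computationally practical for large sparse classes. Its weights may be negative, and the constants in its confidence intervals are conservative. Finally, low rank refers to additive errors in $1/w_u$, the scale on which populations mix. Theorem 3 makes no claim about errors on the logarithmic scale.

## Supplementary Material

### S1. The routine in Step 2

**Lemma S1.** *Run (3.5) on an i.i.d. sample from $G$, where $c_0\le dG/d\mathbb Q\le c_0^{-1}$ and $[\pi_-,\pi_+]\subset[0,c_0^{-1}]$. Suppose some function $\pi^*$ with values in $[\pi_-,\pi_+]$ satisfies*
$$|\theta(v)-\mathbb E_G(v\pi^*)|\le2\|v\|^2+\tau\qquad\text{for all }v\in\mathcal V .$$
*Then, with probability at least $1-e^{-D}$,*
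$$|\mathbb E_G\{v(\pi^*-\bar\pi)\}|\le C(\|v\|^2+\tau+D/n_1)\qquad\text{for all }v\in\mathcal V .$$

*Proof.* Let $\mathbb E_{t-1}$ denote expectation given the past. Put $\gamma_t(v)=\mathbb E_G\{v(\pi^*-\pi_t)\}$ and
$$H_t(v)=\mathbb E_G(v\pi^*)+2\|v\|^2-v(X_t)\pi_t(X_t)-3v^2(X_t)/c_0 .$$
The expression in braces in (3.5) lies between $H_t(v)-4\|v\|^2-\tau$ and $H_t(v)+\tau$. Since $|v|\le1$, we have $|H_t|\le C$ and $\mathbb E_{t-1}H_t^2\le C\|v\|^2$. Also
$$\gamma_t(v)-C\|v\|^2\le\mathbb E_{t-1}H_t(v)\le\gamma_t(v)-\|v\|^2 .$$

Choose $\eta$ so that $\eta|H_t|\le1$ and $\eta\,\mathbb E_{t-1}H_t^2\le\|v\|^2$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E_{t-1}\frac{W_t(v)}{W_{t-1}(v)}\le e^{\eta\tau}\{1+\eta\gamma_t(v)\},\qquad
\mathbb E_{t-1}\frac{W_{t-1}(v)}{W_t(v)}\le e^{\eta\{\tau+C\|v\|^2-\gamma_t(v)\}} .$$
By the definition of $\pi_t$, the function $\{\sum_vW_{t-1}(v)v\}(\pi^*-\pi_t)$ is nonpositive. Hence $\sum_vW_{t-1}(v)\gamma_t(v)\le0$. Iterating,
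$$\mathbb E\sum_vW_{n_1}(v)\le|\mathcal V|e^{\eta n_1\tau},\qquad
\mathbb E\frac{\exp\{\eta\sum_t\gamma_t(v)\}}{W_{n_1}(v)}\le e^{\eta n_1(\tau+C\|v\|^2)} .$$

Markov's inequality and a union bound show that, with probability at least $1-e^{-D}$, every $v$ satisfies
$$\frac1{n_1}\sum_t\gamma_t(v)\le2\tau+C\|v\|^2+\frac{2\{D+\log(2|\mathcal V|)\}}{\eta n_1}.$$
The left side is $\mathbb E_G\{v(\pi^*-\bar\pi)\}$, and $\mathcal V=-\mathcal V$. ∎

### S2. Proof of Theorem 1

We allow any $1\le n_1\le n/3$ and put $\Delta=b+L^2D/n_1$. Given the first two folds, the bias of $\hat\beta(E,E')$ is
$$\mathbb E_{\mathbb Q}\{(\lambda^\top r-1)(m-\hat m)\},\qquad\lambda=\lambda^{EE'}.\tag{S.1}$$

**Claim.** With probability at least $1-2e^{-D}$, there is a surviving $E^\circ$ such that (S.1) is at most $C\Delta$ in absolute value for all pairs containing $E^\circ$. If no pattern survives, the bound holds for the single weight function used.

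*Consequences of screening.* Consider the statistics in braces in (3.3) and (3.4), together with $\sum_u\widehat{\mathbb F}_u(z_uY)$. Each is a sum of at most $g+1$ averages of functions bounded by $C|z|$, and $|z|\le B$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-D}$ each is within
$$C\|z\|\sqrt{D/n_1}+CD/n_1\le\|z\|^2/8+C'D/n_1$$
of its mean. We include in this event the same bound for $\widehat{\mathbb Q}v$, with $v$ in place of $z$. We work on this event.

For a candidate that is correct up to $1/n$, the mean of each screening statistic is at most $C/n-\|z\|^2/8$. Such a candidate passes if $A$ is large. Conversely, passing candidates satisfy, for all $z\in\mathcal Z$,
$$\mathbb E_{\mathbb Q}\{z^\top(r-\rho)\}\le B\,\mathbb E_{\mathbb Q}|\Pi_Ez|+\|z\|^2/4+CD/n_1,\tag{S.2}$$
$$\mathbb E_{\mathbb Q}\{z^\top r\,(m-m')\}\le\|z\|^2/4+CD/n_1 .\tag{S.3}$$

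The shortest vector $z$ of a compact convex set minimizes $a\mapsto z^\top a$ over that set. For $z=z_{jj'}=-z_{j'j}$, this gives
$$z^\top(\rho'-\rho)=|z|^2+B|\Pi_Ez|+B|\Pi_{E'}z| .$$
Add (S.2) for $(j,z)$ and for $(j',-z)$. We obtain
$$\|z_{jj'}\|^2\le CD/n_1\quad\text{whenever }j\text{ and }j'\text{ both pass}.\tag{S.4}$$

*The case (DR).* Let $j^*=(\rho^*,E^\circ)$ be a correct candidate. Take a surviving pair $(E,E')$ containing $E^\circ$, and put $j=(\hat\rho_E,E)$. Write $z=z_{jj^*}=\rho^*-\hat\rho_E+e+e^\circ$. Then
$$\lambda^\top r-1-\lambda^\top z=(\lambda^\top\hat\rho_E-1)-\lambda^\top(e+e^\circ)+\lambda^\top(r-\rho^*).$$
By (3.2), the right side has $L_1(\mathbb Q)$ norm at most $C(b+L/n)$. By (S.4), $\|\lambda^\top z\|^2\le C\Delta$.

Let $v^*=[\lambda^\top z]\in\mathcal V$. Since $|t-[t]|\le t^2$,
$$\|v^*\|^2\le C\Delta,\qquad\mathbb E_{\mathbb Q}|\lambda^\top r-1-v^*|\le C\Delta .\tag{S.5}$$
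Consequently,
$$\mathbb E_{\mathbb Q}|v(\lambda^\top r-1)|\le\|v\|^2+C\Delta\qquad\text{for all }v\in\mathcal V .\tag{S.6}$$
By (S.5), it suffices to prove $|\mathbb E_{\mathbb Q}\{v^*(m-\hat m)\}|\le C\Delta$.

If $\hat m$ is a passing regression, apply (S.3) to $\pm v^*\lambda/L^2$ and multiply by $L^2$. This gives $|\mathbb E_{\mathbb Q}\{v^*\lambda^\top r(m-\hat m)\}|\le C\Delta$. Inequality (S.6) then removes the factor $\lambda^\top r$.

Otherwise $\hat m$ comes from Step 2. For each pair containing $E^\circ$, the deviation bound for $z=v\lambda/L^2$ and (S.6) give
$$\Big|\sum_u\widehat{\mathbb F}_u(v\lambda_uY)-\mathbb E_{\mathbb Q}(vm)\Big|\le2\|v\|^2+C\Delta .$$
By (3.8), the numbers (3.6) satisfy the same bound. Conditionally on the first fold, Lemma S1 applies with $G=\mathbb Q$ and $\pi^*=m$. It gives the required bound for all the functions $v^*$ simultaneously.

*The case (OR).* A correct $m^*\in\mathcal M$ passes, so $\hat m$ is a passing regression. Put $v=m^*-\hat m$. For $z=c_0v\mathbf e_1$, the left side of (S.3) is at least $\|z\|^2-C/n$. Hence $\|v\|^2\le CD/n_1$.

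If some pattern survives, apply (S.2) to $\pm v\lambda/L^2$ and use (3.2). This gives $|\mathbb E_{\mathbb Q}\{v(\lambda^\top r-1)\}|\le C\Delta$ for every surviving pair. If none survives, Lemma S1 with $G=\mathbb F_{1,X}$ and $\pi^*=1/r_1$ gives the same bound for $\lambda=\bar\pi\mathbf e_1$. Replacing $m^*$ by $m$ costs at most $CL/n$. This proves the Claim.

*Sampling error.* Condition on the first two folds. The summands in (3.7) are bounded by $CL$ and have variances at most $C\sigma^2$. Apply Bernstein's inequality to the at most $2|\mathcal E|$ pairs containing $E^\circ$. With probability at least $1-\alpha/2$, all their sampling errors are at most
$$C\sigma\sqrt{\log(4|\mathcal E|/\alpha)/n}+CLD/n .$$
Since $2e^{-D}\le\alpha/2$, the Claim and (3.8) complete the proof. ∎

### S3. Proofs of Theorem 2 and its corollaries

The following lemma shows that an error in the density ratios can imitate a change in the source regressions.

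**Lemma S2.** *Let $\mathbb Q$ be atomless, and let $\rho\in\mathcal R$ satisfy $\mathbb E_{\mathbb Q}\rho=\mathbf 1$. Let $\bar m$ take values in $[c_0,1-c_0]$, and let $\zeta$ take values in $E\in\mathcal E$, with $|\zeta|\le c_0^2$. Let $\bar P(\bar m,\zeta)$ be the law of the data when the target is $\mathbb Q$ and source $u$ has covariate density $\rho_u$ and a binary response with mean $\bar m+\zeta_u/\rho_u$.*

*Then $\bar P(\bar m,\zeta)$ is a total variation limit of mixtures of data laws from $\mathcal P$. All components have target $\mathbb Q$, satisfy $\beta=\mathbb E_{\mathbb Q}\bar m$, and have a binary response with $|m-\bar m|=c_0$.*

*Proof.* Partition the covariate space into $N$ cells of equal $\mathbb Q$-mass. By Lyapunov's convexity theorem, split each cell into two halves with equal masses and equal integrals of $\zeta$. Let $\xi$ be $+1$ on one half and $-1$ on the other, with the orientations chosen by independent fair coins. Define
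$$r=\rho+\xi\zeta/c_0,\qquad m=\bar m+c_0\xi .$$
For every choice of signs, $\mathbb E_{\mathbb Q}r=\mathbf 1$, Condition 1 and (DR) hold, and $\beta=\mathbb E_{\mathbb Q}\bar m$.

At each point, the averages of $r_u$ and $r_um$ over the signs are $\rho_u$ and $\rho_u\bar m+\zeta_u$. The mixture density therefore equals that of $\bar P(\bar m,\zeta)$ whenever the $gn$ source observations occupy distinct cells. The total variation distance is at most the probability of the complementary event, which is at most $(gn)^2/(c_0N)$. Let $N\to\infty$. ∎

*Properties of $\kappa$.* By (3.1), $\kappa(L)\le1$, $\kappa(L)$ is nonincreasing, and $L^2\kappa(L)$ is nondecreasing. Thus $\kappa$ is continuous. If $|a|\le B$, then either $|\ell^\top a-1|\ge1/2$ or $|\ell|\ge1/(2B)$. Hence
$$\kappa(L)\ge1/(4B^2L^2),\qquad\omega_n\ge1/(B\sqrt n).\tag{S.7}$$

*Lower bound.* Since $n\ge4B^2$, some $L\ge1$ satisfies $\kappa(L)=L^2/n$. For this $L$, $\omega_n\le2\kappa(L)$. Choose $(\rho,E,E')$ with $\mathbb E_{\mathbb Q}\kappa_L\ge\kappa(L)/2$, and let $\lambda$ be the default weight.

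The subgradient condition for (3.1) provides $\delta(x)\in[-1,1]$, $e(x)\in E$ and $e'(x)\in E'$, with $|e|,|e'|\le1$, such that
$$\delta\rho-e-e'=2\lambda/L^2,\tag{S.8}$$
$$\delta(1-\lambda^\top\rho)=|1-\lambda^\top\rho|,\qquad e^\top\lambda=|\Pi_E\lambda|,\qquad e'^\top\lambda=|\Pi_{E'}\lambda| .$$
They can be chosen measurably, because the solution set is compact and has a closed graph in $\rho(x)$. Taking the inner product of (S.8) with $\lambda$ gives
$$\delta=\iota(\lambda;\rho,E,E')+2|\lambda|^2/L^2\ge\kappa_L(\rho;E,E').$$

For $0<\tau\le c_0^2$, compare $\bar P(1/2+\tau\delta,-\tau e)$ with $\bar P(1/2,\tau e')$. Their covariate laws agree, and all their regressions lie in $[1/4,3/4]$. By (S.8), the regressions of source $u$ differ by $2\tau\lambda_u/(L^2\rho_u)$. Since $\|\lambda\|^2\le L^2\kappa(L)$, the Kullback–Leibler divergence is at most
$$Cn\tau^2\|\lambda\|^2/L^4\le C\tau^2 .$$
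By Pinsker's inequality, a small constant $\tau$ makes the total variation distance at most $1/4$.

By Lemma S2, these two laws are limits of mixtures whose values of $\beta$ differ by $\tau\mathbb E_{\mathbb Q}\delta\ge\tau\omega_n/4$. An estimator with error bound below half of this difference would give a test whose two error probabilities sum to at most $2\alpha\le1/2$. The sum must be at least $3/4$. Hence $\varepsilon_n\ge\tau\omega_n/8$.

*Upper bound.* The default weights satisfy (3.2) with $b=\kappa(L)$ and, by (S.7), $\sigma^2=4B^2L^2\kappa(L)$. Theorem 1 gives
$$\varepsilon_n\le C\{\kappa(L)+L^2D/n\}\qquad\text{for all }L\ge1 .$$
If $L\ge D^{1/4}$, apply this bound at $LD^{-1/4}$ and use $\kappa(LD^{-1/4})\le\sqrt D\,\kappa(L)$. This gives $\varepsilon_n\le C\sqrt D\{\kappa(L)+L^2/n\}$. If $L<D^{1/4}$, the same inequality follows from (S.7) and $\varepsilon_n\le1/2$. Take the infimum over $L$.

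If $\mathcal E$ is infinite, replace it by a subfamily whose projections form a $1/(Bn)$-net in operator norm. Such a net has at most $(Cn)^{g^2}$ members, and (DR) holds for it up to $1/n$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Let $|a|\le B$ and $d=\operatorname{dist}(a,E+E')$. Choose $K\ge1$ such that every $y\in E+E'$ is a sum of elements of $E$ and $E'$ with norms at most $K|y|$. Decomposing $\Pi_{E+E'}a$ in this way shows that, for every $\ell$,
$$1\le KB\,\iota(\ell;a,E,E')+d|\ell| .$$
One of the two terms is at least $1/2$. For an upper bound, take $\ell=0$ or $\ell=(a-\Pi_{E+E'}a)/d^2$. Together these give
$$\min\Big\{\frac1{2KB},\frac1{4L^2d^2}\Big\}\le\kappa_L(a;E,E')\le\min\Big\{1,\frac1{L^2d^2}\Big\}.\tag{S.9}$$
Theorem 2 now yields the rate formula, and dominated convergence yields the consistency criterion.

If all the moments $\mathbb E_{\mathbb Q}d^{-2}$ are finite, then $\kappa(L)=O(L^{-2})$ and $\omega_n=O(n^{-1/2})$. Otherwise $L^2\kappa(L)\to\infty$ by monotone convergence. For every $L_0\ge1$,
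$$\sqrt n\,\omega_n\ge\min\big\{\sqrt n\,\kappa(L_0),\ 2L_0\sqrt{\kappa(L_0)}\big\},$$
so $\sqrt n\,\omega_n\to\infty$. ∎

*Proof of Corollary 2.* For (i), apply Theorem 1 with
$$\lambda_u=\frac{1\{u\in H\cap H'\}}{\sum_{u'\in H\cap H'}\rho_{u'}} .$$
Then $b=0$, $\sigma$ and $L$ are bounded, and $|\mathcal E|\le2^g$. For (ii), $d=0$, so (S.9) and Theorem 2 give $\varepsilon_n\ge c/K$. ∎

### S4. Proof of Theorem 3

*Lower bounds.* If $k\le0$, choose $E'\supset E^\perp$ and use (S.9) with $K=1$ and $d=0$. If $k\ge3$, use (S.7).

For $k\in\{1,2\}$, let $(E,E')$ be a uniformly random orthogonal pair of $f$-dimensional subspaces, so that $K=1$. For fixed $a\ne0$, the ratio $d^2/|a|^2$ has the $\mathrm{Beta}(k/2,f)$ distribution. Hence $\Pr(d\le t)\ge ct^k$ for $|a|\le B$ and $t\le1$. Averaging (S.9) over the pair and over $X$ gives
$$\kappa(L)\ge\frac c{L^2}\int_{1/L}^\infty t^{-3}\min(t,1)^k\,dt .$$

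For $k=1$, this is at least $c/L$, so $\omega_n\ge cn^{-1/3}$. For $k=2$, it is at least $c(1+\log L)/L^2$. Treating $L\le n^{1/8}$ and $L>n^{1/8}$ separately gives $\omega_n\ge c\sqrt{\log n/n}$. Apply Theorem 2.

*Upper bounds.* Constants may now depend on $C_1$ and $\alpha$. We may assume $k\ge1$ and $D_n\le n$. Replace $\mathcal E_f$ by the net from S3, so that $D\le CD_n$.

For each pair $(E,E')$, fix an orthogonal projection $\Pi$ of rank $k$ that annihilates $E+E'$. Use the weights
$$\lambda=\phi(\Pi\rho),\qquad\phi(a)=\frac{a}{\max(|a|,1/L)^2},\qquad L=(n/D_n)^{1/(k+2)} .$$
Then $|\lambda|\le\min(L,|\Pi\rho|^{-1})$, and the imbalance is at most $1\{|\Pi\rho|<1/L\}$. By Condition 3 and $|\rho|\le B$, the vector $\Pi\rho(X)$ has a bounded density on the range of $\Pi$. Thus (3.2) holds with $b=CL^{-k}$ and
$$\sigma^2=CL\ \ (k=1),\qquad\sigma^2=C\log n\ \ (k=2),\qquad\sigma^2=C\ \ (k\ge3).$$
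Theorem 1 bounds the error by
$$C\big\{(D_n/n)^{k/(k+2)}+\sigma\sqrt{\log n/n}\big\}.$$
This proves the result for $k=1,2$, and for $k\ge3$ when $D_n>\sqrt n$.

It remains to remove the logarithm when $k\ge3$ and $D_n\le\sqrt n$. With $s=\min(|a|,|a'|)$, direct calculation gives
$$|\phi(a)-\phi(a')|\le\min\{2/s,\ 3|a-a'|/s^2\}\le3|a-a'|^{1/6}s^{-7/6}.$$
Let $a(X)$ and $a'(X)$ be two rank-$k$ projections of working ratios. Since $14/5<3\le k$, their inverse moments of order $14/5$ are bounded. Hölder's inequality gives
$$\|\phi(a)-\phi(a')\|^2\le9\|a-a'\|^{1/3}\big(\mathbb E_{\mathbb Q}s^{-14/5}\big)^{5/6}\le C\|a-a'\|^{1/3}.\tag{S.10}$$

Condition on the first two folds, and work on the event of the Claim in S2. If no pattern survives, there is one bounded weight function, and Chebyshev's inequality suffices.

Otherwise consider a pair $(E,E')$ containing $E^\circ$. Its projection annihilates both $E$ and $E^\circ$, so (S.4) gives
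$$\|\Pi(\hat\rho_E-\hat\rho_{E^\circ})\|\le Cn^{-1/4}.$$
By (S.10), the weights of any two such pairs satisfy
$$\|\lambda-\tilde\lambda\|\le C\|\Pi-\tilde\Pi\|_{\rm op}^{1/6}+Cn^{-1/24}.$$
For each integer $i\ge0$ with $2^{-i}\ge n^{-1/24}$, these weights therefore have a $C2^{-i}$-net of logarithmic size at most $C(i+1)$. The whole family has logarithmic size at most $C\log n$, so it serves as the next and final net.

We use Lemma 19.33 of van der Vaart (1998). For $N$ functions bounded by $M$ and with $L_2$ norms at most $t$, the expected maximum of the absolute empirical process is at most
$$C\big\{t\sqrt{\log(1+N)}+M\log(1+N)/\sqrt n\big\}.$$
Apply this bound, in each source, to the coarsest net and to the links between successive nets, all multiplied by $Y-\hat m$. The function $\hat m$ is common to all pairs, and $|Y-\hat m|\le1$. The target average has standard deviation at most $Cn^{-1/2}$. Hence the expected maximum sampling error over pairs containing $E^\circ$ is at most
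$$\frac C{\sqrt n}\sum_{0\le i\le C\log n}\Big\{2^{-i}\sqrt{i+1}+\frac{L(i+1)}{\sqrt n}\Big\}\le\frac C{\sqrt n},$$
because $L\le n^{1/5}$. Markov's inequality, the Claim and (3.8) finish the proof. ∎

### S5. Proof of Theorem 4

*Lower bound.* We differentiate local probabilities, in the spirit of Hirano and Porter (2012). Put $\nu=m_0(1-m_0)$ and $\beta_0=\mathbb E_{\mathbb Q}m_0$.

Let $\psi=(h,\delta,\zeta)$ be a triple of bounded functions, with $\mathbb E_{\mathbb Q}h=0$ and $\zeta$ taking values in $\mathbb R^g$. Let $\bar P_\psi$ have target $(1+h/\sqrt n)\mathbb Q$, unchanged source covariate laws, and binary responses with means
$$m_0+(\delta+\zeta_u/\rho_u)/\sqrt n .$$
A Taylor expansion gives, under $P_0$,
$$\log\frac{d\bar P_\psi}{dP_0}=U_n(\psi)-\tfrac12\|\psi\|_*^2+o_p(1),\qquad
\|\psi\|_*^2=\mathbb E_{\mathbb Q}\Big\{h^2+\sum_u\frac{(\rho_u\delta+\zeta_u)^2}{\rho_u\nu}\Big\}.$$
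The score $U_n(\psi)$ is linear in $\psi$ and asymptotically $N(0,\|\psi\|_*^2)$. Define $\dot\beta(\psi)=\mathbb E_{\mathbb Q}(hm_0+\delta)$.

Call $\psi$ *basic* if it has the form $(h,0,0)$, $(0,\delta,0)$, or $(0,0,\zeta)$ with $\zeta$ taking values in a single $E\in\mathcal E$. For large $n$, the first two forms give laws in $\mathcal P^\circ$, by (OR) and (DR) respectively. By Lemma S2, the third gives a limit of mixtures of laws in $\mathcal P^\circ$. In each case the parameter is $\beta_0+\dot\beta(\psi)/\sqrt n$.

Uniform normality passes to these mixtures, and contiguity gives $\tilde\sigma\to\sigma_0$ under them. For basic $\psi$ and real $t$, it follows that
$$\bar P_{t\psi}(\tilde\beta>\beta_0)\to\Phi\{t\dot\beta(\psi)/\sigma_0\}.$$

Any $\psi$ with $\zeta$ taking values in $E_+$ is a finite sum of basic directions $\psi_j$. Along a subsequence under $P_0$, the indicator $1\{\tilde\beta>\beta_0\}$ and the scores $U_n(\psi_j)$ converge jointly in law. Denote the limits by $J\in\{0,1\}$ and $U_j$. Le Cam's third lemma gives
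$$\mathbb E\big[J\exp\{tU_j-t^2\|\psi_j\|_*^2/2\}\big]=\Phi\{t\dot\beta(\psi_j)/\sigma_0\}.$$
Differentiate at $t=0$ and sum over $j$. With $U=\sum_jU_j\sim N(0,\|\psi\|_*^2)$,
$$\Phi'(0)\,\dot\beta(\psi)/\sigma_0=\mathbb E(JU)\le\mathbb E\max(U,0)=\Phi'(0)\|\psi\|_* .\tag{S.11}$$

Let $e^*(x)$ attain the minimum defining $I(x)$. It is bounded, since $I\le\sum_u\rho_u$. For $\tau>0$, take
$$h=m_0-\beta_0,\qquad\delta=\nu/\max(I,\tau),\qquad\zeta=-\delta e^* .$$
Then $\|\psi\|_*^2\le\dot\beta(\psi)$, so (S.11) yields
$$\sigma_0^2\ge\dot\beta(\psi)=\operatorname{Var}_{\mathbb Q}(m_0)+\mathbb E_{\mathbb Q}\{\nu/\max(I,\tau)\}.$$
Let $\tau\downarrow0$.

*Attainment.* Put $n_1=\lfloor n^{3/4}\rfloor$. On a separate preliminary fold of size $n_1$, choose $\tilde\rho\in\mathcal R$ to minimize the empirical version of
$$\mathbb E_{\mathbb Q}|\rho'|^2-2\sum_u\mathbb E_{\mathbb F_u}\rho'_u=\|\rho'-r\|^2-\|r\|^2 .$$
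On the remaining data, run Section 3 with fold size $n_1$, level $\alpha=1/n$, the single pattern $E_+$, and the weights
$$\lambda_{\rho'}(x)=\operatorname*{argmin}_\ell\Big\{\sum_u\tilde\rho_u(x)\ell_u^2:\ \ell\perp E_+,\ \ell^\top\rho'(x)=1\Big\}.$$

The separation assumption gives $b=0$ and $L=O(1)$. By the Claim in S2, the conditional bias is $O(n^{-3/4}\log n)$ with probability tending to one, uniformly over $\mathcal P^\circ$.

The final weight function has norm bounded away from zero at every point. This follows from $\lambda^\top\rho'=1$ or from $\bar\pi\ge c_0$. Since $\operatorname{Var}(Y\mid X)\ge c_0/4$, the conditional variance of $\sqrt n\,\hat\beta$ is bounded away from zero. Let $\tilde\sigma^2$ be the sum of the $g+1$ sample variances of the summands in (3.7). These summands are bounded, so the Berry–Esseen and Chebyshev inequalities give uniform normality of the studentized estimator.

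The lists are fixed and finite. Under $P_0$, the law of large numbers, (S.4) and the (OR) case of S2 therefore show that, with probability tending to one,
$$\tilde\rho=\rho,\qquad\hat m=m_0,\qquad\hat\rho_{E_+}-\rho\in E_+\qquad\mathbb Q\text{-a.s.}$$
On this event the weight is $\lambda_u=(\rho_u-e_u^*)/(\rho_uI)$. Indeed, this vector is feasible by the normal equations for $e^*$, and optimal by the Cauchy–Schwarz inequality. It satisfies $\sum_u\rho_u\lambda_u^2=1/I$. Hence $\tilde\sigma^2\to V$ in $P_0$-probability. ∎
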